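# A SHORT PROOF OF THE MORVAI–WEISS THEOREM ON ESTIMATING CONDITIONAL EXPECTATIONS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss constructed a universal estimator of $E(X_\beta\mid X_s:s\le 0)$, $\beta>0$, for real valued processes generated by a measurable, not necessarily ergodic, probability preserving flow. They proved that it converges almost surely if $X_0\in L^1$. They also proved that the $p$th power of the error of its forward version tends to zero almost surely in Cesàro mean if $X_0\in L\log L$ (for $p=1$) or $X_0\in L^p$ (for $1<p<\infty$). We give a short proof of their full theorem, in which one elementary one-sided inequality replaces the separate arguments for the three moment conditions.

*Keywords:* nonparametric estimation, stationary processes, maximal inequality

*Classification:* 60G10, 60G25, 60G42, 62G05

## 1. INTRODUCTION

Cover [5] asked whether the conditional expectation of the next value of a stationary ergodic binary sequence can be learned from one sample path, with no knowledge of the distribution. In the *backward* problem the target is fixed and more and more of the past is revealed. Ornstein [13] solved this problem. In the *forward* problem the target moves as new observations arrive. Here Bailey [2] showed that almost sure consistency is impossible, but that a shifted backward estimator is consistent in Cesàro mean.

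A simple backward scheme, based on the recurrence of longer and longer patterns, is due to Morvai [9] and Morvai, Yakowitz and Györfi [12]. Algoet [1] treated the backward problem for integrable sequences, and Morvai and Weiss [10] treated the forward problem in $L\log L$ and $L^p$. In continuous time, Scarpellini [15] obtained a backward result for bounded processes under an ergodicity assumption. Morvai and Weiss [11] then proved the general theorem stated in Section 2.

Their proof treats the three moment conditions separately. For $L^1$ it follows Algoet, splitting the estimator into four terms and using truncation, the Borel–Cantelli lemma and Kronecker's lemma. For $L\log L$ it uses another splitting, into five terms, with Davis' inequality and lemmas of Elton [6]. For $L^p$ it quotes Proposition 2 of [10], whose proof uses the von Bahr–Esseen inequality and a blocking argument. In each case a martingale is estimated from both sides. This needs care, because a first moment does not give the strong law even for identically distributed martingale differences [6].

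We estimate from above only. A sum of *nonnegative* variables is unlikely to rise far above the sum of their conditional means, and a few lines prove this under a first moment. The inequality

$$x\le c+(x-c)^+$$

reduces the estimator to such a sum. Rounding each observation down to the left endpoint of its cell makes the sum adapted. The result is a single upper bound, (7) below, with a free level $c$. Letting $c\to-\infty$ gives almost sure convergence. Taking $c$ large gives a tail bound for the maximal function, which covers $L\log L$ and all $L^p$ at once. The lower bounds follow by a change of sign. None of the tools named in the previous paragraph is needed.

Several ingredients are borrowed. Property (b) in Section 3 and its proof are essentially Lemma 1 of [12], as adapted in [11]. This property is close to the conditional identity in distribution of Berti, Pratelli and Rigo [3], who prove a strong law by truncation. Our one-sided inequality is a variant of those of Hájek and Rényi [7] and Chow [4]. For independent summands, Ruf, Larsson, Koolen and Ramdas [14] derive a strong law from a line-crossing inequality under a first moment. Obtaining $L\log L$ and $L^p$ bounds by cutting a function at the level under study goes back to Wiener [16]. The passage from the backward to the forward problem is Maker's argument [8], used as in [2, 10, 11]. The contribution of this note is the reduction of the whole theorem to (7).

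Section 2 defines the estimator and states the theorem, Section 3 proves it, and the Appendix proves the one-sided inequality.

## 2. RESULTS

The setting is that of [11]. Let $\{T_t:t\in\mathbb R\}$ be a group of measure preserving transformations of a probability space $(\Omega,\Phi,P)$, with $T_t\omega$ jointly measurable in $(t,\omega)$. Let $X_t=X_0\circ T_t$, where $X_0$ is a real random variable. Ergodicity is not assumed. Fix $\beta>0$ and write $\beta\mathbb N=\{\beta,2\beta,\dots\}$.

Let $\mathcal P_1,\mathcal P_2,\dots$ be countable partitions of $\mathbb R$ into intervals, each refining the one before. Write $A_j(x)$ for the cell of $\mathcal P_j$ containing $x$, and $\delta_j$ for the supremum of the lengths of the cells of $\mathcal P_j$. We require

$$K=\sup_j\delta_j<\infty\qquad\text{and}\qquad\delta_j\to0 .$$

Time is sampled on the grids $D_j=\{-i\beta2^{-j}:i=0,1,2,\dots\}$.

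Starting from $\lambda_0=0$, define for $j=1,2,\dots$ a pattern, its recurrence time, and the length of the next window:

$$
\begin{aligned}
W_j&=\big(A_j(X_s):s\in D_j\cap[-\lambda_{j-1},0]\big),\\
\tau_j&=\min\{t\in\beta\mathbb N: A_j(X_{s-t})=A_j(X_s)\text{ for all }s\in D_j\cap[-\lambda_{j-1},0]\},\\
\lambda_j&=\lambda_{j-1}+\tau_j .
\end{aligned}
$$

If the pattern never recurs, put $\lambda_i=\infty$ for $i\ge j$. We shall see that this has probability zero. In [11] each cell is represented by one of its points, which gives the same $\tau_j$.

The estimator averages the values seen at time $\beta$ after these recurrences:

$$Y_j=X_{\beta-\tau_j},\qquad R_0=0,\qquad R_k=\frac1k\sum_{j=1}^kY_j .$$

For $t\ge0$ its backward and forward versions are

$$\hat R_{-t}=R_k\quad\text{if }\lambda_k\le t<\lambda_{k+1},\qquad\qquad \hat R_t=\hat R_{-t}\circ T_t .$$

They use the observations on $[-t,0]$ and on $[0,t]$, respectively. Both are jointly measurable in $(t,\omega)$, because $\hat R_{-t}$ is constant in $t$ on each interval $[l\beta,(l+1)\beta)$.

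Finally, put $M=E(X_\beta\mid X_s:s\le0)$. As in [11], $E(X_{u+\beta}\mid X_s:s\le u)$ stands for the jointly measurable version $M\circ T_u$.

**Theorem.** (Morvai and Weiss [11]) *If $E|X_0|<\infty$, then*

$$\lim_{t\to\infty}\hat R_{-t}=E(X_\beta\mid X_s:s\le0)\quad\text{almost surely.}\tag{1}$$

*Suppose further that either $p=1$ and $E(|X_0|\log^+|X_0|)<\infty$, or $1<p<\infty$ and $E|X_0|^p<\infty$. Then, almost surely,*

$$\lim_{t\to\infty}\frac1t\int_0^t\big|\hat R_u-E(X_{u+\beta}\mid X_s:s\le u)\big|^p\,du=0\tag{2}$$

*and*

$$\lim_{t\to\infty}\frac1t\int_0^t\Big|\,|\hat R_u-X_{u+\beta}|^p-\big|E(X_{u+\beta}\mid X_s:s\le u)-X_{u+\beta}\big|^p\Big|\,du=0.\tag{3}$$

Statement (1) is (18) of [11]. Statements (2) and (3) are its (19) and (20) when $p=1$, and its (21) and (22) when $p>1$.

## 3. PROOF OF THE THEOREM

Besides basic measure theory, we use the following textbook facts.

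- *Poincaré's recurrence theorem.* Under a probability preserving transformation, almost every point of a measurable set returns to that set.
- *Lévy's theorem and Doob's inequality.* If $Z\ge0$ is integrable and $\mathcal F_j\uparrow\mathcal F_\infty$, then $E(Z\mid\mathcal F_j)\to E(Z\mid\mathcal F_\infty)$ almost surely, and $P(\sup_jE(Z\mid\mathcal F_j)>a)\le EZ/a$ for $a>0$.
- *Birkhoff's theorem.* If $G$ is integrable, then $\frac1t\int_0^tG\circ T_u\,du$ converges almost surely to a limit with expectation $EG$.

**Step 1. The patterns.** Let $\mathcal F_j=\sigma(W_j)$, with all $\sigma$-fields taken modulo null sets. We check three properties.

(a) The $\mathcal F_j$ increase, and the cell $A_j(Y_j)$ is $\mathcal F_{j+1}$-measurable.

(b) $Y_j$ and $X_\beta$ have the same conditional distribution given $\mathcal F_j$.

(c) The limit $\mathcal F_\infty$ of the $\mathcal F_j$ is $\sigma(X_s:s\le0)$.

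The search for $\tau_i$ reads only the cells $A_i(X_s)$ with $s\in D_i\cap[-\lambda_i,0]$. For $i<j$ these are determined by the entries of $W_j$, since the grids and the partitions are nested. So the first $j-1$ searches can be carried out, one after another, from $W_j$ alone. In particular $W_j$ determines $W_i$, $\tau_i$ and $A_i(Y_i)$ for $i<j$, which is (a).

It also follows that if $w$ is a possible value of $W_j$, then every path showing the cells of $w$ at the corresponding grid points has the same $\tau_1,\dots,\tau_{j-1}$, and hence has $W_j=w$. Thus on the atom $B=\{W_j=w\}$,

$$\tau_j(\omega)=\min\{t\in\beta\mathbb N:T_{-t}\omega\in B\}.$$

There are countably many atoms, so recurrence and induction on $j$ show that every $\tau_j$ is almost surely finite. The map $T_{-t}$ carries $B\cap\{\tau_j=t\}$ onto the set $B_t$ of points of $B$ whose first *forward* return to $B$ along $\beta\mathbb N$ occurs at time $t$. By recurrence again, the $B_t$ partition $B$ up to a null set. Since $Y_j=X_\beta\circ T_{-t}$ on $\{\tau_j=t\}$, every Borel set $C$ satisfies

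$$P(B\cap\{Y_j\in C\})=\sum_{t\in\beta\mathbb N}P(B_t\cap\{X_\beta\in C\})=P(B\cap\{X_\beta\in C\}).$$

This is (b).

Each $W_j$ is a function of the past. Conversely, let $s\in\bigcup_jD_j$. Since $\lambda_{j-1}\ge(j-1)\beta$, the cell $A_j(X_s)$ is an entry of $W_j$ for all large $j$, so $X_s$ is $\mathcal F_\infty$-measurable. Such times are dense in $(-\infty,0]$, and (c) follows because

$$E|X_{s+\varepsilon}-X_s|=E\int_0^1|X_{u+\varepsilon}-X_u|\,du\to0\qquad(\varepsilon\to0).$$

Here we used stationarity, the continuity of translation in $L^1_{\rm loc}(\mathbb R)$, and domination by the integrable variable $2\int_{-1}^2|X_u|\,du$.

**Step 2. The upper bound.** Fix $c\in\mathbb R$, $a>0$ and an integer $n\ge0$. Put

$$Z=(X_\beta-c)^+,\qquad Z_j=\big(\inf A_j(Y_j)-c\big)^+,\qquad h(x)=\min(x^+,1)^2 .$$

By (a), $Z_j$ is $\mathcal F_{j+1}$-measurable. Clearly

$$0\le Z_j\le(Y_j-c)^+\qquad\text{and}\qquad Y_j\le c+Z_j+\delta_j .\tag{4}$$

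Therefore (b) gives

$$E(Z_j\mid\mathcal F_j)\le E(Z\mid\mathcal F_j)\qquad\text{and}\qquad Eh(Z_j/b)\le Eh(Z/b)\quad(b>0).\tag{5}$$

Let $q_n=\sum_{j>n}Eh\big(Z/(aj)\big)$. Comparison with an integral shows that

$$q_0\le E\int_0^\infty h\Big(\frac Z{ax}\Big)\,dx=\frac{2EZ}a,\qquad\text{and hence}\qquad q_n\to0.\tag{6}$$

Apply Proposition 4.1 of the Appendix with $b_k=a(k+n)$. By (5), outside an event of probability at most $q_n$ we have $\sum_{j\le k}\big(Z_j-E(Z\mid\mathcal F_j)\big)<a(k+n)$ for all $k$. By (4), outside the same event,

$$R_k\le c+a+\frac{an}k+\frac1k\sum_{j=1}^k\big(E(Z\mid\mathcal F_j)+\delta_j\big)\qquad\text{for all }k\ge1.\tag{7}$$

The process $-X$, with the reflected partitions, has the same recurrence times and has estimator $-R_k$. So whatever we deduce from (7) for $(X,R_k)$ also holds for $(-X,-R_k)$.

**Step 3. Convergence.** Let $k\to\infty$ in (7) and use Lévy's theorem. Outside an event of probability at most $q_n$,

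$$\limsup_{k\to\infty}R_k\le c+a+E(Z\mid\mathcal F_\infty)=a+E\big(\max(X_\beta,c)\mid\mathcal F_\infty\big).$$

This inequality does not involve $n$, so by (6) it holds almost surely. Let $a\downarrow0$ and $c\downarrow-\infty$ along sequences. By (c) we get $\limsup_k R_k\le M$ almost surely, and the change of sign gives $\liminf_k R_k\ge M$. Since all $\lambda_k$ are almost surely finite, (1) follows.

**Step 4. The maximal function.** Take $n=0$ and $c=a$ in (7). Outside an event of probability at most $2EZ/a$,

$$\sup_kR_k\le2a+K+\sup_jE(Z\mid\mathcal F_j).$$

Doob's inequality now gives $P(\sup_kR_k>3a+K)\le3E(X_0-a)^+/a$. Add the corresponding bound for $-X$. With $R^*=\sup_k|R_k|$ we obtain

$$P(R^*>3a+K)\le\frac3a\,E(|X_0|-a)^+\qquad(a>0).$$

Hence $V=(R^*-K)^+/3$ satisfies

$$EV^p\le1+\int_1^\infty pa^{p-1}P(V>a)\,da\le1+3p\,E\Big(|X_0|\int_1^{\max(1,|X_0|)}a^{p-2}\,da\Big).$$

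The inner integral equals $\log^+|X_0|$ if $p=1$, and is at most $|X_0|^{p-1}/(p-1)$ if $p>1$. So $R^*\in L^p$ under either hypothesis of the second part of the Theorem.

**Step 5. The forward estimator.** Put

$$e_t=|\hat R_{-t}-M|^p+\Big|\,|\hat R_{-t}-X_\beta|^p-|M-X_\beta|^p\Big|,\qquad G_n=\sup_{t\ge n}e_t .$$

The supremum involves only countably many functions, and $e_u\circ T_u$ is the sum of the integrands in (2) and (3). By (1), $G_n\downarrow0$ almost surely. By Step 4, $G_0\le2(R^*+|M|+|X_\beta|)^p$ is integrable. Thus $EG_n\to0$. For every $n$,

$$\frac1t\int_0^te_u\circ T_u\,du\le\frac1t\int_0^nG_0\circ T_u\,du+\frac1t\int_0^tG_n\circ T_u\,du .$$

As $t\to\infty$, the first term on the right tends to zero almost surely. By Birkhoff's theorem, the second tends to a limit with expectation $EG_n$. The upper limit of the left side is therefore a nonnegative variable with expectation at most $EG_n$ for every $n$, so it vanishes almost surely. This proves (2) and (3). $\square$

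## 4. APPENDIX

The following inequality can also be obtained from Chow's inequality by truncation. We prove it directly. Recall that $h(x)=\min(x^+,1)^2$.

**Proposition 4.1.** (Cf. Hájek and Rényi [7] and Chow [4]) *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be $\sigma$-fields, and let $Z_j\ge0$ be integrable and $\mathcal F_{j+1}$-measurable. Put $S_k=\sum_{j=1}^k\big(Z_j-E(Z_j\mid\mathcal F_j)\big)$. Then, for any constants $0<b_1\le b_2\le\cdots$,*

$$P(S_k\ge b_k\text{ for some }k\ge1)\le\sum_{j=1}^\infty Eh(Z_j/b_j).$$

*Proof.* Let $S_0=H_0=0$ and $H_k=h(S_k/b_k)$. Fix $k\ge1$ and write

$$x=S_{k-1}/b_k,\qquad z=Z_k/b_k,\qquad\mu=E(z\mid\mathcal F_k),\qquad y=(x-\mu)^+ .$$

Then

$$H_k\le h(y+z)\le y^2+2yz+h(z),$$

because the right side equals $(y+z)^2$ if $0\le z\le1$, and is at least $1$ if $z>1$. Since $y$ is $\mathcal F_k$-measurable,

$$E\big(H_k-h(z)\mid\mathcal F_k\big)\le y^2+2y\mu\le(x^+)^2 .$$

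The last inequality holds because either $y=0$ or $y+\mu=x$. The left side is also at most $1$, so it is at most $h(x)$. Moreover $h(x)\le H_{k-1}$, as the $b_k$ are nondecreasing. Thus

$$E(H_k-H_{k-1}\mid\mathcal F_k)\le E\big(h(Z_k/b_k)\mid\mathcal F_k\big).$$

Let $\nu$ be the first $k\ge1$ with $S_k\ge b_k$, so that $H_\nu=1$ when $\nu$ is finite. Integrate the last display over $\{\nu\ge k\}\in\mathcal F_k$ and sum over $k\le N$. This gives

$$P(\nu\le N)\le EH_{\min(\nu,N)}\le\sum_{k=1}^NEh(Z_k/b_k).$$

Now let $N\to\infty$. $\square$
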